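\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}

\title{Reduced-order control of slow-fast diffusions up to an exit time: sharp cost bounds and boundary layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

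\begin{document}
\maketitle

\begin{abstract}
We consider the control of a slow-fast diffusion until its slow component leaves a smooth bounded domain, and ask how much is lost by computing the feedback from the homogenized model. The data are smooth and periodic in the fast variable, the control acts through the noise coefficient, and the running cost is uniformly convex in the control with bounded Hessian. For quadratic costs, Zhang, Latorre, Pavliotis and Hartmann bounded the loss by $C\eps^2$, provided the control is uniformly $\eps$-close to the unknown optimal one. If the singular drift is centered and the fast and homogenized generators are elliptic, we prove this bound for the corrected homogenized feedback without the proviso, and we characterize all controls that achieve it. Under a further condition on the noise at the boundary, which every elliptic system satisfies, we construct reduced-order feedback laws with loss $\cO(\eps^{2N+2})$ for every $N$ and identify the leading constants. In this case we also determine exactly when a boundary layer prevents bounded equicontinuous feedback laws from doing better than $\eps^2$; the proviso then fails for the corrected feedback. For the Langevin equation with quadratic control cost and nonzero state cost, we show that the overdamped feedback has a loss of exact order $\eps^2$.
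\end{abstract}

\section{Introduction}\label{sec:intro}

Many controlled diffusions, in molecular dynamics and elsewhere, have a few slow degrees of freedom that are coupled to fast ones. Their dynamic programming equations are stiff and high-dimensional. In practice one therefore eliminates the fast variables, solves the smaller problem, and applies its solution to the original system. The quality of this procedure is measured by the \emph{gap}, the amount by which the resulting cost exceeds the minimum.

The convergence of value functions has been studied by perturbation methods \cite{Ben}, weak convergence \cite{Kus}, viscosity solutions \cite{Eva,AB} and, for bilinear systems stopped at an exit time, backward stochastic differential equations \cite{KNH}.

Less is known about the size of the gap. For deterministic regulators, a feedback that is accurate to some order gives twice that order in the cost \cite{KC}, and high-order feedback laws are available for deterministic slow-fast systems \cite{Fri}. For stochastic systems with time scale ratio $\eps^2$, Goldys, Tessitore, Yang and Zhou \cite{GTYZ} obtain a gap $\cO(\eps^2)$ in the linear-quadratic case. For nonlinear systems without a singular drift in the slow equation, Hartmann, Sch\"utte, Weber and Zhang \cite{HSWZ} show that the averaged control yields an importance sampling estimator with relative error $\cO(\eps^{1/4})$. Both results concern a fixed time horizon. When a singular drift is present, the control has to involve the solution of a cell problem, as observed for importance sampling in \cite{DSW}.

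\subsection{The price of reducing first}

Our starting point is the work of Zhang, Latorre, Pavliotis and Hartmann \cite{ZLPH} on exit time problems with running cost $G+\frac12|u|^2$. Their main result (Theorem~3 of the arXiv version) assumes ellipticity and a uniform exponential moment of the exit time. It states that, for small $\eps$,
\begin{equation}\label{old}
\sup_s|u_s-\hat u^\eps_s|\le\eps\quad\Longrightarrow\quad J(u)-J(\hat u^\eps)\le C\eps^2,
\end{equation}
where $J$ is the cost and $\hat u^\eps$ the optimal control. A formal expansion then suggests that the homogenized feedback with its cell correction, which we call $c_0$, meets the hypothesis up to a constant factor.

This leaves open whether $c_0$ actually has a gap $\cO(\eps^2)$, and whether reduced models can do better. The first question cannot in general be settled by verifying the hypothesis of \eqref{old}. Indeed, take an elliptic system with periodic fast variable and $G\not\equiv0$. We show that, unless the singular drift is everywhere tangent to the boundary, the optimal feedback stays at a uniform distance of order one from $c_0$.

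\subsection{Sharp and higher-order bounds}

We work with smooth data, a periodic fast variable and a uniformly convex cost. The cost need not be quadratic, so a logarithmic transformation need not linearize the problem. Assumptions 1 and 2 below make this precise and allow degenerate noise. Assumption 3 is a nondegeneracy condition at the boundary that is weaker than ellipticity. No assumption is made on the optimal control or on the exit time.

Theorem~\ref{thm:main} provides feedback laws $c_N$, assembled from solutions of $\eps$-independent problems, such that every admissible control satisfies
\[
J(u)-\inf J+\eps^{2N+2}\;\asymp\;\bE\int_0^\tau|u_s-c_N(z_s)|^2ds+\eps^{2N+2}.
\]
Here $\asymp$ means that the ratio is bounded above and below, and Assumption 3 is needed only for $N\ge1$. For these systems the implication \eqref{old} is thus replaced by an equivalence, the unknown $\hat u^\eps$ by a computable law, and the exponent $2$ by any even number. Theorem~\ref{thm:sharp} gives the leading constants; see Table~\ref{tab}. Theorem~\ref{thm:lang} treats the Langevin equation, whose fast variable is unbounded.

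\begin{table}[ht]
\centering
\begin{tabular}{lcl}
feedback & assumptions & gap\\\hline
fixed continuous $c\ne c_0$ & 1, 2 & bounded away from $0$\\
$c_0$ & 1, 2 & $\cO(\eps^2)$\\
$c_0$ & 1--3 & $(\kappa_\partial+\kappa_0)\eps^2+\cO(\eps^3)$\\
best bounded equicontinuous family & 1--3 & $\kappa_\partial\eps^2+o(\eps^2)$\\
$c_N$, $N\ge1$ & 1--3 & $\kappa_N\eps^{2N+2}+\cO(\eps^{2N+3})$
\end{tabular}
\caption{Gaps of reduced-order feedback laws, with the constants \eqref{kappa}.}\label{tab}
\end{table}

The proofs never estimate the gradient of the true value function. Instead, we compare every control with the closed loop of an approximate value function by means of relative entropy. The entropy inequalities are standard \cite{BD,BG,BKR}, and their use in this problem goes back to \cite{ZLPH}. Related quadratic dependences on a residual appear in the log-variance loss of \cite{NR} and, in discrete time, in \cite{DW}. The fact that boundary layers do little harm to gradient errors weighted by the distance to the boundary is known in elliptic homogenization \cite{KLS}. Our expansion follows the classical methods of perturbed test functions \cite{Kus,Eva} and half-space correctors \cite{BLP,AA}.

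Section~\ref{sec:setup} introduces the problem and states the main results. Section~\ref{sec:ex} discusses three examples. The proofs are in four appendices, which treat entropy bounds, the two-scale expansion, the leading constants and the Langevin equation.

\section{Exit time problem with two time scales}\label{sec:setup}

Let $\Omega$ be an open subset of a Euclidean space, some of whose coordinates may be periodic. For Lipschitz coefficients $b,\sigma$ and $\beta>0$ consider
\begin{equation}\label{sde}
dz_s=\big(b(z_s)+\sigma(z_s)u_s\big)ds+\beta^{-1/2}\sigma(z_s)\,dw_s,\qquad z_0=z\in\Omega,
\end{equation}
where $w$ is a Brownian motion in $\R^l$ and $u_s\in\R^l$. Let $\tau$ be the first exit time from $\Omega$, and let $\cL=b\cdot\nabla+(2\beta)^{-1}\sigma\sigma^T:\nabla^2$.

A control is \emph{admissible} if it is progressively measurable on some filtered probability space that carries $w$ and a solution of \eqref{sde} up to time $\tau$, and if $\bE\int_0^\tau(1+|u_s|^2)ds<\infty$. A bounded measurable feedback law $c$ is identified with the control $u_s=c(z_s)$, for which Girsanov's theorem gives a unique weak solution.

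\subsection*{Cost and gap}
We set
\[
J(u)=\bE\int_0^\tau L(z_s,u_s)\,ds,\qquad V=\inf_{u\text{ admissible}}J(u),\qquad \gap(u)=J(u)-V .
\]

\subsubsection*{Assumption 1}
The function $L\ge0$ is smooth on $\bar\Omega\times\R^l$, $L(\cdot,0)$ is bounded, and $\nu I\le\nabla_u^2L\le\nu^{-1}I$ for some $\nu>0$.

\medskip\noindent
Here and below, smooth means $C^\infty$. Define
\[
H(z,q)=\min_u\{L(z,u)+u\cdot q\},\qquad \cE(z,u,q)=L(z,u)+u\cdot q-H(z,q).
\]
The function $H$ is smooth, and the minimizer is $H_q=\nabla_qH$, which is bounded when $q$ is. We have
\begin{equation}\label{excess}
\frac\nu2|u-H_q(z,q)|^2\le\cE(z,u,q)\le\frac1{2\nu}|u-H_q(z,q)|^2 .
\end{equation}
The Hessians $\nabla_u^2\cE=\nabla_u^2L$ and $\nabla_q^2\cE=(\nabla_u^2L(z,H_q))^{-1}$ lie between $\nu I$ and $\nu^{-1}I$. Since $\cE\ge0$, it follows that $\sqrt\cE$ is Lipschitz in $u$ and in $q$ with constant $(2\nu)^{-1/2}$. For a bounded vector field $p$ put
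\[
D(u;p)=\bE\int_0^\tau\cE\big(z_s,u_s,p(z_s)\big)\,ds .
\]
For the \emph{quadratic cost} $L=G(z)+\frac12|u|^2$ we have $H_q=-q$ and $\cE=\frac12|u+q|^2$.

\subsection{Homogenized problem}\label{ssec:homo}

Let $z=(x,y)$ and $\Omega=O\times\T^m$ with $O\subset\R^d$. The slow-fast system is
\begin{equation}\label{sf}
\begin{aligned}
dx_s&=\big(\eps^{-1}f_0+f_1+\alpha_1u_s\big)ds+\beta^{-1/2}\alpha_1\,dw_s,\\
dy_s&=\big(\eps^{-2}g_0+\eps^{-1}g_1+\eps^{-1}\alpha_2u_s\big)ds+\eps^{-1}\beta^{-1/2}\alpha_2\,dw_s .
\end{aligned}
\end{equation}
All coefficients are functions of $(x_s,y_s)$, and neither they nor $L$ depend on $\eps$. The two noises may be independent, correlated or identical. The uncontrolled generator is $\cL^\eps=\eps^{-2}\cL_0+\eps^{-1}\cL_1+\cL_2$ with
\begin{align*}
\cL_0&=g_0\cdot\nabla_y+(2\beta)^{-1}\alpha_2\alpha_2^T:\nabla_y^2,\\
\cL_1&=f_0\cdot\nabla_x+g_1\cdot\nabla_y+\beta^{-1}\alpha_1\alpha_2^T:\nabla_x\nabla_y,\\
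\cL_2&=f_1\cdot\nabla_x+(2\beta)^{-1}\alpha_1\alpha_1^T:\nabla_x^2 .
\end{align*}
Let $\cS=C^\infty(\bar O\times\T^m)$. If $\cL_0$ is elliptic with coefficients in $\cS$, it has a smooth positive invariant density $\rho_x$, and we write $\av F(x)=\int F\rho_x\,dy$. By the Fredholm alternative, $\cL_0\phi=F\in\cS$ has a solution in $\cS$ if and only if $\av F=0$. When $\av{f_0}=0$ we can thus define $\Theta$, $B$ and $\bar a$ by
\[
\cL_0\Theta=-f_0,\quad\av\Theta=0,\qquad B=\alpha_1+(\nabla_y\Theta)\alpha_2,\qquad\bar a=\av{BB^T},
\]
where $(\nabla_y\Theta)_{ij}=\partial_{y_j}\Theta_i$.

\subsubsection*{Assumption 2}
The set $O$ is bounded and connected with smooth boundary, and the coefficients of \eqref{sf} belong to $\cS$. Moreover $\alpha_2\alpha_2^T>0$, $\av{f_0}=0$ and $\bar a>0$ everywhere on $\bar O\times\T^m$.

\medskip\noindent
The homogenized generator is $\bar\cL\varphi=\av{\cL_1(\Theta\cdot\nabla\varphi)+\cL_2\varphi}$. For $\xi\in\R^d$ and $\theta=\xi\cdot\Theta$, the identity $\av{\cL_0(\theta^2)}=0$ gives $\av{\theta\,\xi\cdot f_0}=(2\beta)^{-1}\av{|\alpha_2^T\nabla_y\theta|^2}$. Hence the principal part of $\bar\cL$ is $(2\beta)^{-1}\bar a:\nabla^2$, and $\bar\cL$ is elliptic.

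\subsection*{Reduced feedback law}
The reduced Hamilton--Jacobi--Bellman equation is
\begin{equation}\label{hjb0}
\bar\cL V_0+\av{H(\cdot,B^T\nabla V_0)}=0\ \text{ in }O,\qquad V_0|_{\partial O}=0 .
\end{equation}
A semilinear elliptic Dirichlet problem with smooth data and at most quadratic growth in the gradient has a $W^{2,p}$ solution, $p>d$, between any ordered pair of a subsolution and a supersolution \cite{AC}. Here $0$ and the solution of $\bar\cL v=-\av{L(\cdot,0)}$, $v|_{\partial O}=0$, form such a pair. By Schauder theory and the maximum principle, \eqref{hjb0} therefore has a unique solution $V_0\in C^\infty(\bar O)$. We put
\begin{equation}\label{c0}
p_0=B^T\nabla V_0,\qquad c_0=H_q(\cdot,p_0),\qquad\hat\cL=\bar\cL+\av{Bc_0}\cdot\nabla .
\end{equation}
The diffusion generated by $\hat\cL$ and started at $x$ is denoted by $\bar x_s$, its exit time from $O$ by $\bar\tau$, and its expectation by $\bar\bE$.

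For the quadratic cost, $c_0=-B^T\nabla V_0$ is the control proposed in \cite{ZLPH}, and $\psi=e^{-\beta V_0}$ solves $\bar\cL\psi=\beta\av G\psi$. If $G\not\equiv0$, Hopf's lemma then gives
\begin{equation}\label{hopf}
\nabla V_0=|\nabla V_0|\,n\ne0\quad\text{on }\partial O,
\end{equation}
where $n$ is the inner unit normal.

\subsection{Boundary layer problem}\label{ssec:layer}

Fix $h\in C^\infty(\bar O)$ that is positive in $O$ and equals $\operatorname{dist}(\cdot,\partial O)$ near $\partial O$, and extend the normal by $n=\nabla h$. For a function $\phi(x,t,y)$ with $t\ge0$ write $\phi^\eps(x,y)=\phi(x,h(x)/\eps,y)$. The chain rule gives
\begin{equation}\label{chain}
\begin{aligned}
\cL^\eps\phi^\eps&=\big(\eps^{-2}\cA_0\phi+\eps^{-1}\cA_1\phi+\cL_2\phi\big)^\eps,\\
\sigma^T\nabla\phi^\eps&=\big(\eps^{-1}\cD\phi+\alpha_1^T\nabla_x\phi\big)^\eps,
\end{aligned}
\end{equation}
where $\cD=\alpha_1^Tn\,\partial_t+\alpha_2^T\nabla_y$ and, with $\cM=f_0\cdot n+\beta^{-1}(\alpha_2\alpha_1^Tn)\cdot\nabla_y$,
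\begin{align*}
\cA_0&=\cL_0+\cM\partial_t+(2\beta)^{-1}|\alpha_1^Tn|^2\partial_t^2,\\
\cA_1&=\cL_1+(\cL_2h)\partial_t+\beta^{-1}(\alpha_1\alpha_1^Tn)\cdot\nabla_x\partial_t .
\end{align*}

\subsubsection*{Assumption 3}
At every point of $\partial O\times\T^m$, the vector $\alpha_1^Tn$ lies outside the range of $\alpha_2^T$.

\medskip\noindent
Equivalently, $\cA_0$ is elliptic in $(t,y)$ for $x\in\partial O$. If $\sigma\sigma^T>0$, as in \cite[Assumption 1]{ZLPH}, then Assumption 3 and both positivity conditions of Assumption 2 hold.

Choose $h_0>0$ such that $\cA_0$ is elliptic for $h(x)\le2h_0$. Let $\zeta(x)\in[0,1]$ be a smooth cutoff that equals $1$ near $\partial O$ and vanishes for $h\ge h_0$. Given $\lambda>0$, let $\cB$ be the space of smooth functions on $\bar O\times[0,\infty)\times\T^m$ that vanish for $h(x)\ge h_0$ and are $\cO(e^{-\lambda t})$ together with each of their derivatives. We call the two components of an element of $\cS\oplus\cB$ its \emph{outer part} and its \emph{layer part}.

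\begin{lem}\label{lem:half}
Let Assumptions 2 and 3 hold and let $\lambda$ be small enough. For $\Gamma\in\cB$ and $g\in\cS$ there are unique $\chi\in\cB$ and $e\in C^\infty(\bar O)$ with
\[
\cA_0\chi=-\Gamma,\qquad e+\chi|_{t=0}=\zeta g .
\]
For each $x\in\partial O$ this problem is also uniquely solvable with $x$ frozen, and
\[
e(x)=\int g(x,y)\,\pi_x(dy)+\Lambda\Gamma(x).
\]
Here $\pi_x$ is a probability measure and $\Lambda\Gamma(x)$ is a linear functional of $\Gamma(x,\cdot,\cdot)$, which is strictly positive if $\Gamma(x,\cdot,\cdot)$ is nonnegative and not identically zero.
\end{lem}

We fix such a $\lambda$. One may think of $\pi_x$ as the law of the fast variable at an exit through $x$.

For a sequence $W_k\in\cS\oplus\cB$ let $Q_k=\cD W_{k+1}+\alpha_1^T\nabla_xW_k$, with outer part $q_k$ and layer part $\ell_k$. Let $H_k$ be the coefficient of $\eps^k$ in the formal Taylor series of $H(z,\sum_j\eps^jQ_j)$. Terms with a negative index are zero.

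\begin{lem}\label{lem:hier}
Under Assumptions 1--3 there are $W_k=V_k+\chi_k\in\cS\oplus\cB$ with $W_0=V_0$ such that, for all $k\ge0$,
\begin{equation}\label{hier}
\cA_0W_k+\cA_1W_{k-1}+\cL_2W_{k-2}+H_{k-2}=0,\qquad W_k|_{x\in\partial O,\,t=0}=0 .
\end{equation}
The function $V_1-\Theta\cdot\nabla V_0$ does not depend on $y$, so that $q_0=p_0$.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:exp}. Once $V_0$ is known, the construction uses only linear problems on $O$, on $\T^m$ and on $[0,\infty)\times\T^m$, with $x$ as a parameter in the last two. None of them contains $\eps$. For $N\ge1$ we define
\begin{equation}\label{cN}
p_N=\sum_{k=0}^N\eps^kQ_k^\eps,\qquad c_N=H_q(\cdot,p_N).
\end{equation}

\subsection{Performance of the reduced feedback laws}\label{ssec:main}

The first theorem expresses the gap of an arbitrary control through the reduced models.

\begin{thm}\label{thm:main}
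Let $N\ge0$. Let Assumptions 1 and 2 hold, and also Assumption 3 if $N\ge1$. There are $C,\eps_0>0$ such that for all $\eps<\eps_0$, all initial points and all admissible controls $u$,
\begin{equation}\label{main}
\Big|\sqrt{\gap(u)}-\sqrt{D(u;p_N)}\Big|\le C\eps^{N+1}\Big(1+\sqrt{D(u;p_N)}\Big).
\end{equation}
The feedback $c_N$ is admissible, and $\gap(c_N)\le C\eps^{2N+2}$.
\end{thm}

The proof is in Appendices~\ref{app:ent} and~\ref{app:exp}. By \eqref{excess}, the estimate implies the equivalence stated in the introduction.

Following \cite{ZLPH}, one may ask when a control based on the slow variable alone is asymptotically optimal. We answer this for families $c^\eps$ of feedback laws that are uniformly bounded and equicontinuous on $\bar O\times\T^m$. These include all finite sums $\sum_{k\ge0}\eps^ka_k(x,y)$ with continuous coefficients. For the rest of this section the initial value $x\in O$ is fixed, while the initial value $y$ may depend on $\eps$.

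\begin{cor}\label{cor:stab}
Let Assumptions 1 and 2 hold, and let $c^\eps$ be a bounded equicontinuous family. Along any sequence $\eps\to0$, we have $\gap(c^\eps)\to0$ if and only if $c^\eps\to c_0$ uniformly. In particular, there is such a family that depends only on $x$ and has vanishing gap if and only if $c_0$ is independent of $y$.
\end{cor}

To describe the leading constants, let $M=(\nabla_u^2L(\cdot,c_0))^{-1}$ and $\Gamma_*=\cE(\cdot,c_0,q_0+\ell_0)$. Then $\Gamma_*\in\cB$, because $\cE(\cdot,c_0,q_0)=0$. Set
\begin{equation}\label{kappa}
\kappa_\partial=\bar\bE\,\Lambda\Gamma_*(\bar x_{\bar\tau}),\qquad
\kappa_N=\frac12\,\bar\bE\int_0^{\bar\tau}\av{q_{N+1}\cdot Mq_{N+1}}(\bar x_s)\,ds\quad(N\ge0).
\end{equation}

\begin{thm}\label{thm:sharp}
Let Assumptions 1--3 hold.
\begin{enumerate}
\item[(i)] We have $\gap(c_0)=(\kappa_\partial+\kappa_0)\eps^2+\cO(\eps^3)$, and for $N\ge1$
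\[
\gap(c_N)=\kappa_N\eps^{2N+2}+\cO(\eps^{2N+3}).
\]
\item[(ii)] Let $u^\eps$ be a bounded equicontinuous family of feedback laws, or any family of admissible controls with $\sup_{s<\tau}|u^\eps_s-c_0(z_s)|\le\eta_\eps$ for numbers $\eta_\eps\to0$. Then, along any sequence $\eps\to0$,
\[
\liminf\eps^{-2}\gap(u^\eps)\ge\kappa_\partial .
\]
The bounded equicontinuous family $\tilde c=H_q(\cdot,q_0+\eps q_1)$ attains this bound: $\gap(\tilde c)=\kappa_\partial\eps^2+\cO(\eps^3)$.
\item[(iii)] We have $\kappa_\partial>0$ if and only if $f_0\cdot\nabla V_0\not\equiv0$ on $\partial O\times\T^m$. For the quadratic cost,
\[
\Lambda\Gamma_*(x)=\frac\beta2\Var_{\pi_x}\big(\Theta(x,\cdot)\cdot\nabla V_0(x)\big),\qquad x\in\partial O .
\]
\end{enumerate}
\end{thm}

Corollary~\ref{cor:stab} and Theorem~\ref{thm:sharp} are proved in Appendix~\ref{app:const}.

\begin{rem}\label{rem:fail}
Consider an elliptic system that satisfies Assumption 2, with quadratic cost and $G\not\equiv0$. It has a smooth optimal feedback $\hat c^\eps$, given by the logarithmic transformation. By \eqref{hopf}, $\kappa_\partial>0$ if and only if $f_0\cdot n\not\equiv0$ on $\partial O\times\T^m$. Since $\gap(\hat c^\eps)=0$, part (ii) then forces $\liminf_{\eps\to0}\|\hat c^\eps-c_0\|_\infty>0$. So $c_0$ violates the hypothesis of \eqref{old}, although it satisfies the conclusion.
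\end{rem}

\section{Three applications}\label{sec:ex}

In this section the cost is $G(x)+\frac12|u|^2$, where $G\ge0$ is smooth and not identically zero on $\bar O$. The set $O$ is as in Assumption 2, and all potentials are smooth. The first two systems are studied formally and numerically in \cite{ZLPH}.

\subsection{Langevin dynamics with small mass}

On $\Omega=O\times\R^d$ consider
\begin{equation}\label{lang}
dx_s=\frac{y_s}\eps\,ds,\qquad
dy_s=\Big(\frac{\sqrt2u_s-\nabla\Phi(x_s)}\eps-\frac{y_s}{\eps^2}\Big)ds+\frac{\sqrt{2/\beta}}\eps\,dw_s .
\end{equation}
The noise is degenerate and the fast variable is unbounded. The reduced problem is
\begin{equation}\label{over}
\beta^{-1}\Delta V_0-\nabla\Phi\cdot\nabla V_0+G-|\nabla V_0|^2=0,\qquad V_0|_{\partial O}=0 .
\end{equation}
Its solution satisfies \eqref{hopf}, and we put $p_0=\sqrt2\nabla V_0$ and $c_0=-p_0$.

\begin{thm}\label{thm:lang}
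Fix an initial point $(x,y)\in\Omega$. For small $\eps$, the feedback $c_0$ is admissible for \eqref{lang}, and \eqref{main} holds with $N=0$ for all admissible controls.

Moreover, there is $\kappa>0$ with the following property. Let $u^\eps$ be admissible, and suppose that for each $K$ there are numbers $\eta_\eps(K)\to0$ with $|u^\eps_s-c_0(x_s)|\le\eta_\eps(K)$ whenever $|y_s|\le K$. Then $\liminf\eps^{-2}\gap(u^\eps)\ge\kappa$. In particular $\gap(c_0)\asymp\eps^2$.
\end{thm}

The proof is in Appendix~\ref{app:lang}. The lower bound comes from the randomness of the exit velocity.

\subsection{Two-scale potentials in any dimension}

Let $\Phi_1$ be periodic, and consider
\[
dx_s=\big(\sqrt2u_s-\nabla\Phi_0(x_s)-\eps^{-1}\nabla\Phi_1(x_s/\eps)\big)ds+\sqrt{2/\beta}\,dw_s .
\]
With $y=x/\eps$, this is \eqref{sf} for $f_0=g_0=-\nabla\Phi_1$, $f_1=g_1=-\nabla\Phi_0$ and $\alpha_1=\alpha_2=\sqrt2I$. The centering condition holds because $\rho\propto e^{-\beta\Phi_1}$. Also $\bar a>0$, since the gradient of the periodic function $\xi\cdot\Theta$ cannot equal a nonzero constant. Theorem~\ref{thm:main} therefore shows that
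\[
c_0=-\sqrt2\,\big(I+\nabla_y\Theta(x/\eps)\big)^T\nabla V_0(x)
\]
has a gap $\cO(\eps^2)$ in every dimension.

This law is independent of $y$ only if $\Theta\cdot\nabla V_0\equiv0$, that is, $\nabla\Phi_1\cdot\nabla V_0\equiv0$. The normal to $\partial O$ takes all directions, so by \eqref{hopf} this forces $\Phi_1$ to be constant. For every other $\Phi_1$, Corollary~\ref{cor:stab} shows that any bounded equicontinuous family $c^\eps(x)$ has a gap bounded away from zero. Assumption 3 fails here, and we claim no higher-order result for this example or for \eqref{lang}.

\subsection{An elliptic system with a boundary layer}

Let $O=(-1,1)$, $G=1$ and $\beta=1$. With independent Brownian motions $w^1,w^2$, consider
\[
dx_s=\big(\eps^{-1}\sin(2\pi y_s)+u^1_s\big)ds+dw^1_s,\qquad dy_s=\eps^{-1}\big(u^2_s\,ds+dw^2_s\big).
\]
Here $\Theta=\sin(2\pi y)/(2\pi^2)$ and $\bar a=1+1/(2\pi^2)$. With $k=\sqrt{2/\bar a}$ we find
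\[
V_0=\log\frac{\cosh k}{\cosh kx},\qquad c_0=k\tanh(kx)\,\big(1,\ \pi^{-1}\cos2\pi y\big)^T .
\]
Since $f_0\cdot n\not\equiv0$, we have $\kappa_\partial>0$, and Remark~\ref{rem:fail} applies. No finite expansion in powers of $\eps$ with continuous coefficients in $(x,y)$ has a gap $o(\eps^2)$, whereas $c_1$ has a gap $\cO(\eps^4)$.

\appendix

\section{Entropy bounds for approximate value functions}\label{app:ent}

This appendix concerns the general equation \eqref{sde} under Assumption 1. Let $W\in C^2(\bar\Omega)$ and put
\[
q=\sigma^T\nabla W,\qquad r=\cL W+H(\cdot,q),\qquad c_W=H_q(\cdot,q).
\]
We assume that $W$, $q$ and $r$ are bounded, that $\sigma c_W$ is Lipschitz, and that $\bE_W\tau<\infty$, where $\bE_W$ is the expectation under the feedback $c_W$. The accumulated residual is
\[
R=\int_0^\tau r(z_s)\,ds-W(z_\tau).
\]
Since $\cL W+u\cdot q=r+\cE(\cdot,u,q)-L$, It\^o's formula gives, for admissible $u$,
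\begin{equation}\label{ident}
J(u)=W(z)+\bE R+D(u;q).
\end{equation}

\begin{lem}\label{lem:ent}
Let $u$ be admissible, let $v_s=u_s-c_W(z_s)$, and let
\[
Z=\exp\Big(-\sqrt\beta\int_0^\tau v_s\cdot dw_s-\frac\beta2\int_0^\tau|v_s|^2ds\Big).
\]
Every measurable functional $F$ of the stopped path satisfies $\bE(Ze^F)\le\bE_We^F$. If $F$ is nonnegative or $\bE|F|<\infty$, then
\begin{equation}\label{DV}
\bE F\le\log\bE_We^F+\frac\beta\nu D(u;q).
\end{equation}
\end{lem}

\begin{proof}
Let $\tau_j=\tau\wedge j\wedge\inf\{t:\int_0^t|v|^2ds\ge j\}$, and define $Z_j$ like $Z$ with $\tau_j$ in place of $\tau$. By Novikov's criterion and Girsanov's theorem, $w+\sqrt\beta\int_0^{\cdot\wedge\tau_j}v\,ds$ is a Brownian motion under $Z_j\bP$. Up to time $\tau_j$, the process $z$ coincides with the strong solution of the closed-loop equation driven by this Brownian motion. Hence $\bE(Ze^F;\tau_j=\tau)\le\bE_We^F$. The events $\{\tau_j=\tau\}$ increase to an event of full probability, which proves the first claim.

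By \eqref{excess}, $\bE\log Z=-\frac\beta2\bE\int_0^\tau|v|^2ds\ge-\frac\beta\nu D(u;q)$. Jensen's inequality now gives \eqref{DV} for integrable $F$. The nonnegative case follows by truncation.
\end{proof}

\begin{prop}\label{prop:res}
There are $C,\delta_0>0$, depending only on $\beta$ and $\nu$, with the following property. Suppose that $p$ is bounded and measurable, that $0<\delta\le\delta_0$, and that
\begin{equation}\label{hyp}
\bE_W\,e^{|R|/\delta}\le2,\qquad\bE_W\exp\Big(\delta^{-2}\int_0^\tau|p-q|^2(z_s)\,ds\Big)\le2 .
\end{equation}
Then every admissible $u$ satisfies
\[
\big|\sqrt{\gap(u)}-\sqrt{D(u;p)}\big|\le C\delta\big(1+\sqrt{D(u;p)}\big).
\]
\end{prop}

\begin{proof}
Write $k=\beta/\nu$, $D=D(u;q)<\infty$ and $X=R/\delta$. For $|\theta|\le1$ the power series gives $e^{\theta X}\le1+\theta X+\theta^2(e^{|X|}-1)$. Hence $\log\bE_We^{\theta X}\le\theta\bE_WX+\theta^2$, and \eqref{DV} with $F=\pm\theta X$ yields
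\begin{equation}\label{transp}
|\bE R-\bE_WR|\le\delta\,(\theta+kD/\theta),\qquad0<\theta\le1 .
\end{equation}
By \eqref{ident}, $J(u)-J(c_W)=D+\bE R-\bE_WR$. Take $\delta_0\le1/k$. The choice $\theta=k\delta$ shows that $J(u)\ge J(c_W)-k\delta^2$ for all $u$, so $\gap(c_W)\le k\delta^2$. Optimizing \eqref{transp} over $\theta$, we obtain
\[
|\gap(u)-D|\le k\delta^2+\delta\big(2\sqrt{kD}+kD\big).
\]
Let $a=|\sqrt{\gap(u)}-\sqrt D|$. The left side is at least $a\max\{a,\sqrt D\}$. Considering the cases $a\le\sqrt k\,\delta$ and $a>\sqrt k\,\delta$, we find
\begin{equation}\label{root}
\big|\sqrt{\gap(u)}-\sqrt D\big|\le3\sqrt k\,\delta+k\delta\sqrt D .
\end{equation}

It remains to replace $q$ by $p$. The Lipschitz property of $\sqrt\cE$, Minkowski's inequality and \eqref{DV} give
\[
\big|\sqrt{D(u;p)}-\sqrt D\big|^2\le\frac1{2\nu}\,\bE\int_0^\tau|p-q|^2ds\le\frac{\delta^2}{2\nu}(1+kD).
\]
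For small $\delta_0$ this implies $1+\sqrt D\le2(1+\sqrt{D(u;p)})$. Combining these bounds with \eqref{root} proves the claim.
\end{proof}

If $W$ is an exact solution with zero boundary values and $p=q$, then \eqref{hyp} holds for every $\delta$. We then recover $\gap(u)=D(u;q)$, which is the identity behind \eqref{old}.

\section{Two-scale expansion with boundary layers}\label{app:exp}

We shall use the following perturbed test functions. Let $\varphi\in C^\infty(\bar O)$ and $F\in\cS$ satisfy $\bar\cL\varphi+\av F=0$. Put $\varphi_1=\Theta\cdot\nabla\varphi$ and solve $\cL_0\varphi_2=-\cL_1\varphi_1-\cL_2\varphi-F$. Then $\varphi_\eps=\varphi+\eps\varphi_1+\eps^2\varphi_2$ satisfies, uniformly on $\bar\Omega$,
\begin{equation}\label{test}
\cL^\eps\varphi_\eps=-F+\cO(\eps),\qquad\sigma^T\nabla\varphi_\eps=B^T\nabla\varphi+\cO(\eps).
\end{equation}

\begin{lem}\label{lem:exit}
Let Assumption 2 hold and let $K>0$. There are $\gamma,C>0$ such that $\bE e^{\gamma\tau}\le C$ for all small $\eps$, all initial points and all controls with $|u|\le K$.
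\end{lem}

\begin{proof}
Since $\bar\cL$ is elliptic, $\varphi=-Ae^{kx_1}$ satisfies $\bar\cL\varphi+K|B^T\nabla\varphi|\le-3$ if first $k$ and then $A$ are chosen large. Apply \eqref{test} with $F=-\bar\cL\varphi$. For small $\eps$, the bounded process $\varphi_\eps(z_s)$ has drift at most $-2$ and a uniformly bounded diffusion coefficient. So for small $\gamma$, the process $\exp(\gamma\varphi_\eps(z_s)+\gamma s)$ stopped at $\tau$ is a supermartingale. Fatou's lemma gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Freeze $x$ with $h(x)\le2h_0$. The constants below are uniform in $x$. We look for a bounded solution $U=e+\chi$ of $\cA_0U=-\Gamma$ with $U|_{t=0}=\zeta g$. For the maximum principles, the Harnack inequality and the Schauder estimates we refer to \cite{GT}.

\emph{Barriers.} Let $\theta=n\cdot\Theta$. Then $\cA_0(t+\theta)=0$. Subtracting $\eta(t+\theta)$ and letting $\eta\downarrow0$ shows that a bounded subsolution on $\{t\ge T\}$ is at most its maximum on $\{t=T\}$. In particular, bounded solutions are unique.

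The function $A=\cM\theta+(2\beta)^{-1}|\alpha_1^Tn|^2$ has mean $\av A=(2\beta)^{-1}n\cdot\bar an>0$, by the computation of the principal part of $\bar\cL$. Solve $\cL_0\theta_2=\av A-A$ and put $P=e^{-\lambda t}(1-\lambda\theta+\lambda^2\theta_2)$. Then
\[
\cA_0P=\lambda^2e^{-\lambda t}\big(\av A+\cO(\lambda)\big).
\]
For small $\lambda$ we thus have $0<P\le2e^{-\lambda t}$ and $\cA_0P\ge c\,e^{-\lambda t}$ with $c=c(\lambda)>0$.

\emph{Existence.} Solve the problem on $[0,T]\times\T^m$ with zero data at $t=T$. The solution is bounded in modulus by $\|g\|_\infty+C(2-P)$. By the Schauder estimates, a subsequence converges as $T\to\infty$ to a bounded solution $U$. In the same way, using the barrier $C(2e^{-\lambda T}-P)$, we obtain a solution $U_T$ of $\cA_0U_T=-\Gamma$ on $\{t\ge T\}$ that vanishes at $t=T$ and satisfies $|U_T|\le Ce^{-\lambda T}$.

\emph{Decay.} The coefficients of $\cA_0$ do not depend on $t$. Harnack's inequality therefore gives $C_H>1$, independent of $T$ and $\lambda$, such that every nonnegative solution of the homogeneous equation on $\{t>T\}$ satisfies $\max\le C_H\min$ on $\{t=T+1\}$. Apply this to $U-U_T-\min_{t=T}U$ and use the maximum principle. The oscillation $o(T)$ of $U$ on $\{t\ge T\}$ then obeys
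\[
o(T+1)\le(1-C_H^{-1})\,o(T)+Ce^{-\lambda T}.
\]
If $e^{-\lambda}>1-C_H^{-1}$, iteration gives $o(T)\le Ce^{-\lambda T}$. So $U$ tends to a constant $e$, and $\chi=U-e=\cO(e^{-\lambda t})$.

\emph{Smoothness.} Let $X^j$ be the space of functions $\chi$ for which $e^{\lambda t}\chi$ has finite $C^{j,1/2}$ norm on the half-cylinder. By the preceding steps and the Schauder estimates on unit slabs, the map $(e,\chi)\mapsto(\cA_0\chi,\,e+\chi|_{t=0})$ is an isomorphism from $\R\times X^{j+2}$ onto $X^j\times C^{j+2,1/2}(\T^m)$ for every $j\ge0$. It depends smoothly on $x$, hence so does its inverse. The solution vanishes for $h_0\le h(x)\le2h_0$, because the data do. Extension by zero gives $\chi\in\cB$ and $e\in C^\infty(\bar O)$.

\emph{Representation.} Let $x\in\partial O$. For $\Gamma=0$, the linear map $g\mapsto e$ is positive and preserves constants, so it is given by a probability measure $\pi_x$. Define $\Lambda\Gamma$ as the value of $e$ for $g=0$. If $\Gamma\ge0$ is not identically zero, then $U>0$ for $t>0$ by the strong maximum principle. Hence $e\ge\min_{t=1}U>0$.
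\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hier}]
A smooth function of $z$ and of elements of $\cS\oplus\cB$ again lies in $\cS\oplus\cB$, by Taylor's formula. Its outer part is obtained by dropping the layer parts of the arguments. So \eqref{hier} splits into an outer equation
\[
\cL_0V_k+\cL_1V_{k-1}+\cL_2V_{k-2}+H^{\rm out}_{k-2}=0\tag{$O_k$}
\]
and a layer equation $\cA_0\chi_k=-\Gamma_k$, where $\Gamma_k\in\cB$ is determined by $W_0,\dots,W_{k-1}$. Here $H_0^{\rm out}=H(\cdot,q_0)$. For $j\ge1$, $H_j^{\rm out}$ is the sum of $H_q(\cdot,q_0)\cdot q_j$ and a function of $z,q_0,\dots,q_{j-1}$.

We argue by induction on $k$. Suppose that $W_0,\dots,W_k$ satisfy \eqref{hier} up to the index $k$, and that some $V',V''\in\cS$ satisfy $(O_{k+1})$ and $(O_{k+2})$ in place of $V_{k+1},V_{k+2}$. For $k=0$ take $V'=\Theta\cdot\nabla V_0$. Then $q_0=p_0$, and \eqref{hjb0} is the solvability condition for $V''$.

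For $v\in C^\infty(\bar O)$, replace $V'$ by $V'+v$ and $V''$ by $V''+\Theta\cdot\nabla v$. This leaves $q_0,\dots,q_k$ unchanged and preserves $(O_{k+1})$ and $(O_{k+2})$. It changes $q_{k+1}$ by $B^T\nabla v$. The mean of the last three terms of $(O_{k+3})$ therefore changes by
\[
\av{\cL_1(\Theta\cdot\nabla v)+\cL_2v+c_0\cdot B^T\nabla v}=\hat\cL v .
\]
Thus $(O_{k+3})$ is solvable exactly when $\hat\cL v$ equals a known smooth function.

Let $(e,\chi_{k+1})$ be given by Lemma~\ref{lem:half} with $\Gamma=\Gamma_{k+1}$ and $g=-V'$. Solve the equation for $v$ with the boundary values $e$, and put $W_{k+1}=V'+v+\chi_{k+1}$. This function vanishes for $x\in\partial O$ and $t=0$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $N=0$, let $W$ be the function $\varphi_\eps$ of \eqref{test} with $\varphi=V_0$ and $F=H(\cdot,p_0)$. For $N\ge1$, let $W=\sum_{k=0}^{N+2}\eps^kW_k^\eps$. We claim that, in the notation of Appendix~\ref{app:ent},
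\begin{equation}\label{defects}
\sup_{\bar\Omega}|r|+\sup_{\bar\Omega}|q-p_N|+\sup_{\partial\Omega}|W|\le C\eps^{N+1}.
\end{equation}
For $N=0$ this follows from \eqref{test}. For $N\ge1$, $W$ vanishes on $\partial\Omega$, and \eqref{chain} gives $q=p_N+\cO(\eps^{N+1})$. Hence $H(\cdot,q)=\sum_{k\le N}\eps^kH_k^\eps+\cO(\eps^{N+1})$. By \eqref{chain} and \eqref{hier}, the terms of $r$ of the orders $\eps^{-2},\dots,\eps^N$ cancel. This proves \eqref{defects}.

The laws $c_W$ and $c_N$ are smooth and bounded uniformly in $\eps$, so they are admissible by Lemma~\ref{lem:exit}. By \eqref{defects},
\[
|R|\le C\eps^{N+1}(1+\tau),\qquad\int_0^\tau|p_N-q|^2ds\le C\eps^{2N+2}\tau .
\]
Lemma~\ref{lem:exit} and Jensen's inequality now give \eqref{hyp} with $p=p_N$ and $\delta=C'\eps^{N+1}$, for a large constant $C'$. Proposition~\ref{prop:res} yields \eqref{main}. The last assertion follows from $D(c_N;p_N)=0$.
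\end{proof}

\section{Occupation estimates and leading constants}\label{app:const}

We fix the initial value $x\in O$ and write $\omega=e^{-\lambda h/\eps}$.

\begin{lem}\label{lem:occ}
Let Assumptions 1--3 hold, and let $F\in\cS$, $\Gamma\in\cB$ and $K>0$. For small $\eps$ and all controls with $|u|\le K$, we have $\bE\int_0^\tau\omega\,ds\le C\eps^2$ and
\begin{multline*}
\Big|\bE\int_0^\tau(F+\eps^{-2}\Gamma^\eps)\,ds-\bar\bE\Big(\int_0^{\bar\tau}\av F\,ds+\Lambda\Gamma(\bar x_{\bar\tau})\Big)\Big|\\
\le C\Big(\eps+\bE\int_0^\tau|u_s-c_0(z_s)|\,ds\Big).
\end{multline*}
For $\Gamma=0$ the last estimate holds without Assumption 3.
\end{lem}

\begin{proof}
Let $(e,\chi)$ be given by Lemma~\ref{lem:half} with $g=0$. By \eqref{chain}, the bounded process $\chi^\eps(z_s)$ has drift $-\eps^{-2}\Gamma^\eps+\cO(\eps^{-1}\omega)$. Take first $\Gamma=\zeta e^{-\lambda t}$. Since $(1-\zeta)\omega\le C\eps^2$ and $\bE\tau\le C$, the finite number $I=\bE\int_0^\tau\omega\,ds$ satisfies $\eps^{-2}I\le C+C\eps^{-1}I$. Hence $I\le C\eps^2$.

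For general $F$ and $\Gamma$, the $\bar\bE$-expectation equals $\varphi(x)$, where $\hat\cL\varphi=-\av F$ in $O$ and $\varphi=e$ on $\partial O$. Construct $\varphi_\eps$ as in \eqref{test}, with $F+c_0\cdot B^T\nabla\varphi$ in place of $F$. The function $\varphi_\eps+\chi^\eps$ is $\cO(\eps)$ on $\partial\Omega$ and equals $\varphi(x)+\cO(\eps)$ at the initial point. Along $z_s$ its drift is
\[
-F-\eps^{-2}\Gamma^\eps+(u-c_0)\cdot B^T\nabla\varphi+\cO(\eps+\eps^{-1}\omega).
\]
It\^o's formula and the bounds on $\bE\tau$ and $I$ give the estimate. If $\Gamma=0$, we take $\chi=0$ and $e=0$, and the term with $\omega$ is absent.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stab}]
By \eqref{main} with $N=0$ and by \eqref{excess}, $\gap(c^\eps)\to0$ is equivalent to $\bE\int_0^\tau|c^\eps-c_0|^2ds\to0$. Uniform convergence implies this, because $\bE\tau\le C$.

Conversely, suppose that the gap tends to zero but $c^\eps$ does not converge uniformly to $c_0$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to some $c\ne c_0$. Choose $F\in\cS$, $F\not\equiv0$, such that $0\le F\le|c^\eps-c_0|^2$ eventually along this subsequence. Then $\bE\int_0^\tau F\,ds\to0$. Lemma~\ref{lem:occ} and the Cauchy--Schwarz inequality give $\bar\bE\int_0^{\bar\tau}\av F\,ds=0$. This contradicts the strong maximum principle for $\hat\cL$ on the connected set $O$.
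\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
All controls in the theorem are bounded uniformly in $\eps$. For them $D(u;p_j)\le C$, so Theorem~\ref{thm:main} gives
\begin{equation}\label{use}
\sqrt{\gap(u)}=\sqrt{D(u;p_j)}+\cO(\eps^{j+1}),\qquad j\ge1 .
\end{equation}
Suppressing $z$, let $\Psi(a,v)=\cE(z,H_q(z,a),a+v)$. This function is smooth, it vanishes with its $v$-gradient at $v=0$, and $\nabla_v^2\Psi(q_0,0)=M$. On bounded sets we therefore have $\Psi(a,v+v')=\Psi(a,v)+\Psi(a,v')+\cO(|v||v'|)$. Note also that $|\ell_k^\eps|\le C\omega$.

(i) The integrand of $D(c_0;p_1)$ is
\[
\Psi(q_0,\ell_0^\eps+\eps\ell_1^\eps+\eps q_1)=\Gamma_*^\eps+\frac{\eps^2}2\,q_1\cdot Mq_1+\cO(\eps^3+\eps\omega).
\]
Lemma~\ref{lem:occ} gives $D(c_0;p_1)=(\kappa_\partial+\kappa_0)\eps^2+\cO(\eps^3)$.

For $N\ge1$ we have $|p_N-q_0|+|c_N-c_0|\le C(\eps+\omega)$, and the integrand of $D(c_N;p_{N+1})$ is
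\[
\Psi(p_N,\eps^{N+1}Q_{N+1}^\eps)=\eps^{2N+2}\Big(\frac12\,q_{N+1}\cdot Mq_{N+1}+\cO(\eps+\omega)\Big).
\]
Lemma~\ref{lem:occ} gives $D(c_N;p_{N+1})=\eps^{2N+2}(\kappa_N+\cO(\eps))$. In both cases the claim follows by squaring \eqref{use}.

(ii) For an equicontinuous family we may pass to a subsequence on which $\eps^{-2}\gap(u^\eps)$ tends to its lower limit, and we may assume that this limit is finite. By Corollary~\ref{cor:stab} the family then converges uniformly to $c_0$. So it suffices to treat controls with $|u^\eps-c_0|\le\eta_\eps\to0$.

The Lipschitz property of $\sqrt\cE$ gives $\sqrt{\cE(z,u^\eps,p_1)}\ge\sqrt{\Gamma_*^\eps}-C(\eta_\eps+\eps)$. Since $\sqrt{\Gamma_*^\eps}\le C\omega$, it follows that
\[
\cE(z,u^\eps,p_1)\ge\Gamma_*^\eps-C(\eta_\eps+\eps)\,\omega .
\]
Lemma~\ref{lem:occ} yields $D(u^\eps;p_1)\ge\eps^2(\kappa_\partial-C\eta_\eps-C\eps)$, and \eqref{use} proves the lower bound. For $\tilde c$ the integrand is $\Psi(q_0+\eps q_1,\ell_0^\eps+\eps\ell_1^\eps)=\Gamma_*^\eps+\cO(\eps\omega)$, and $|\tilde c-c_0|\le C\eps$. We conclude as in (i).

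(iii) By the strong maximum principle for $\hat\cL$ and by Lemma~\ref{lem:half}, $\kappa_\partial=0$ if and only if $\Gamma_*(x,\cdot,\cdot)\equiv0$ for every $x\in\partial O$. Fix such an $x$. We have
\begin{equation}\label{chi1}
\ell_0=\cD\chi_1,\qquad\cA_0\chi_1=0,\qquad\chi_1|_{t=0}=-\Theta\cdot\nabla V_0+\text{const}.
\end{equation}
Since $\cE$ is strictly convex in $q$, $\Gamma_*\equiv0$ is equivalent to $\cD\chi_1\equiv0$. By Assumption 3 and the decay of $\chi_1$, this means $\chi_1\equiv0$. By \eqref{chi1} and uniqueness, that happens exactly when $\Theta\cdot\nabla V_0$ is constant in $y$, or equivalently when $f_0\cdot\nabla V_0\equiv0$.

For the quadratic cost, $\Gamma_*=\frac12|\cD\chi_1|^2=\frac\beta2\cA_0(\chi_1^2)$. Apply the representation in Lemma~\ref{lem:half} to $\chi_1$ and to $-\frac\beta2\chi_1^2$, both with $e=0$. This gives $\int\chi_1|_{t=0}\,d\pi_x=0$ and $\Lambda\Gamma_*(x)=\frac\beta2\int\chi_1^2|_{t=0}\,d\pi_x$. The variance formula now follows from \eqref{chi1}.
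\end{proof}

\section{Exit velocity of the Langevin equation}\label{app:lang}

We use the classical variable $\xi=x+\eps y$, which satisfies
\[
d\xi_s=\big(\sqrt2u_s-\nabla\Phi(x_s)\big)ds+\sqrt{2/\beta}\,dw_s .
\]
Extend $V_0$ to a function in $C_c^\infty(\R^d)$, and apply Appendix~\ref{app:ent} with $W=V_0(\xi)$. Then $q=-c_W=\sqrt2\nabla V_0(\xi)$ and
\[
r=\beta^{-1}\Delta V_0(\xi)-\nabla\Phi(x)\cdot\nabla V_0(\xi)+G(x)-|\nabla V_0(\xi)|^2 .
\]
These functions are bounded and Lipschitz. By \eqref{over},
\begin{equation}\label{ldef}
|r|+|q-p_0|\le C\eps|y|\ \text{ on }\bar\Omega,\qquad|W|\le C\eps|y|\ \text{ on }\partial\Omega .
\end{equation}

\begin{lem}\label{lem:vel}
There are $\gamma,C>0$ such that, for small $\eps$,
\[
\bE_W\exp\Big(\gamma\int_0^\tau(1+|y_s|^2)\,ds\Big)\le C,\qquad\bE_W\,e^{|y_\varsigma|}\le C
\]
for every stopping time $\varsigma\le\tau$ with $h(x_\varsigma)\le\eps$. The first bound also holds under the feedback $c_0$.
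\end{lem}

\begin{proof}
Let $\phi$ solve $\beta^{-1}\Delta\phi-(\nabla\Phi+2\nabla V_0)\cdot\nabla\phi=-1$ in $O$ with zero boundary values. Then $\phi>0$ in $O$, and $\nabla\phi\ne0$ on $\partial O$ by Hopf's lemma. Extend $\phi$ to a function in $C_c^\infty(\R^d)$. The generator $\cG$ of the closed loop satisfies $\cG[\phi(\xi)]=-1+\cO(\eps|y|)$ on $\bar\Omega$. With $a=(2\|\nabla\phi\|_\infty)^{-1}$ define
\begin{gather*}
Y_1=\Big(2+\frac d\beta\Big)\phi(\xi)+\frac{\eps^2}2|y|^2,\qquad Y_2=\exp\Big(\sqrt{1+|y|^2}-\frac{a\phi(x)}\eps\Big),\\
Y_3=\log\big(1+e^{-a\phi(\xi)/\eps}\big).
\end{gather*}

We have $\cG Y_1=-2-|y|^2+\cO(\eps|y|)\le-1-\frac12|y|^2$ and $|\sigma^T\nabla Y_1|^2\le C(1+|y|^2)$. So for small $\gamma$, the process $\exp(4\gamma Y_1(z_t)+\gamma\int_0^t(1+|y_s|^2)ds)$ stopped at $\tau$ is a nonnegative local supermartingale. Since $Y_1$ is bounded below, the first bound follows. The same computation applies to $c_0=c_W+\cO(\eps|y|)$.

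Differentiating $Y_2$ and using $a|\nabla\phi|\le\frac12$, we find a constant $K_0$ such that
\[
\cG Y_2\le\eps^{-2}\big(C-\tfrac12|y|\big)Y_2\le C\eps^{-2}e^{-a\phi(x)/\eps}\,1_{\{|y|\le K_0\}} .
\]
The function $\log(1+e^{-t})$ has first derivative in $(-1,0)$ and second derivative at least $\frac14e^{-|t|}$. Hence
\[
\cG Y_3\ge-C|y|+c\,\eps^{-2}e^{-a|\phi(\xi)|/\eps}\,|\nabla\phi(\xi)|^2 .
\]
Let $|y|\le K_0$. Then $|\phi(\xi)|\le\phi(x)+C\eps$. In a fixed neighborhood of $\partial O$ we have $|\nabla\phi(\xi)|\ge c$, and outside it $\eps^{-2}e^{-a\phi(x)/\eps}\le C$. It follows that $\cG(Y_2-AY_3)\le C(1+|y|)$ on $\bar\Omega$ for a suitable constant $A>0$. Thus $Y=Y_2-AY_3+A'Y_1$ satisfies $\cG Y\le0$ for a large constant $A'$.

Since $0\le Y_3\le\log(1+Y_2)$, we have $Y\ge\frac12Y_2-C$ everywhere and $Y\le C$ at the initial point. Optional stopping and Fatou's lemma give $\bE_WY_2(z_\varsigma)\le C$. Finally $\phi(x_\varsigma)\le C\eps$, so $e^{|y_\varsigma|}\le CY_2(z_\varsigma)$.
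\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lang}]
By \eqref{ldef},
\[
|R|\le C\eps\Big(|y_\tau|+\int_0^\tau|y_s|\,ds\Big),\qquad\int_0^\tau|q-p_0|^2ds\le C\eps^2\int_0^\tau|y_s|^2ds .
\]
Lemma~\ref{lem:vel} and the inequalities of Cauchy--Schwarz and Jensen give \eqref{hyp} with $p=p_0$ and $\delta=C'\eps$. The first assertion follows from Proposition~\ref{prop:res} and the last statement of the lemma. We prove the lower bound in three steps.

\emph{Step 1: a lower bound for the gap.} We first recall the variational inequality (cf.\ \cite{BD})
\begin{equation}\label{var}
V\le W(z)-\beta^{-1}\log\bE_We^{-\beta R}.
\end{equation}
Realize the closed loop of $c_W$ on Wiener space. The density $\varrho=e^{-\beta R}/\bE_We^{-\beta R}$ is square integrable for small $\eps$. By martingale representation, its density process $\varrho_t$ is the stochastic exponential of $\sqrt\beta\int v'\cdot dw$ for some $v'$. Under $\bP'=\varrho\bP_W$, the process $z$ solves \eqref{lang} with the control $c_W+v'$. Along a localizing sequence $\tau_j\uparrow\tau$,
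\[
\frac\beta2\,\bE'\int_0^{\tau_j}|v'|^2ds=\bE_W(\varrho_{\tau_j}\log\varrho_{\tau_j})\le\bE'\log\varrho=-\beta\bE'R-\log\bE_We^{-\beta R}.
\]
Also $\bE'\tau<\infty$ by the Cauchy--Schwarz inequality. So this control is admissible, and \eqref{ident} gives \eqref{var}.

Now let $u=u^\eps$, let $v$ and $Z$ be as in Lemma~\ref{lem:ent}, and put
\[
\Xi=\beta\big(W(z)+R-V\big)-\log Z .
\]
By \eqref{ident}, $\bE\Xi=\beta\gap(u)$. By Lemma~\ref{lem:ent} and \eqref{var}, $\bE e^{-\Xi}\le1$. Hence
\begin{equation}\label{xi}
\beta\gap(u)\ge\bE\big(e^{-\Xi}-1+\Xi\big)\ge\tfrac13\,\bE\min\{\Xi^2,1\}.
\end{equation}

\emph{Step 2: two ways to exit.} We may assume that $\gap(u)\le1$. Then $D(u;q)\le C$ by \eqref{root}. Let $\varsigma<\tau$ be the first time at which $h(x_s)=\eps$. By \eqref{DV} and Lemma~\ref{lem:vel}, $\bE|y_\varsigma|\le C$. So the event $A=\{|y_\varsigma|\le K\}$ has probability at least $\frac12$, for some $K\ge2$ that is independent of $\eps$ and $u$.

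Put $\tilde y_t=y_{\varsigma+\eps^2t}$ and $n_0=n(x_\varsigma)$. The Brownian motion $\tilde w_t=(w_{\varsigma+\eps^2t}-w_\varsigma)/\eps$ is independent of the $\sigma$-field $\mathcal F_\varsigma$. Let $y^\circ$ solve $dy^\circ=-y^\circ dt+\sqrt{2/\beta}\,d\tilde w$ with $y^\circ_0=y_\varsigma$.

Let $t_0=1/(4K+4)$. For $j=1,2$, let $\gamma_j$ interpolate linearly from $y_\varsigma$ to $-jn_0$ on $[0,t_0]$ and stay constant on $[t_0,3]$. Define
\[
A_j=A\cap\Big\{\sup_{t\le3}|y^\circ_t-\gamma_j(t)|\le\tfrac18\Big\}.
\]
On $A$, the $H^1$ norm of $\gamma_j$ is bounded in terms of $K$. The Cameron--Martin theorem therefore gives $\bP(A_j\,|\,\mathcal F_\varsigma)\ge\vartheta$ on $A$, with $\vartheta=\vartheta(K,\beta,d)>0$.

Before the exit, and as long as $|\tilde y|\le K+1$, the control is bounded, so $|\tilde y-y^\circ|\le C\eps$. On $A_j$ and for small $\eps$, we thus have $|\tilde y_t-\gamma_j(t)|\le\frac14$ until the exit or until $t=3$, whichever comes first. During this time
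\[
\eps^{-1}h(x_{\varsigma+\eps^2t})=1+\int_0^tn_0\cdot\tilde y_s\,ds+\cO(\eps).
\]
The integral has modulus at most $\frac14$ on $[0,t_0]$, and afterwards it decreases at a rate of at least $\frac34$. So the exit occurs at some $t\in(t_0,3)$, and $|y_\tau+jn_0|\le\frac14$.

Let $\mu=|\nabla V_0(x_\varsigma)|$. By \eqref{hopf}, $\mu\ge\mu_0$ for a constant $\mu_0>0$. Expanding $W(z_\tau)=V_0(x_\tau+\eps y_\tau)$ gives
\begin{equation}\label{two}
|W(z_\tau)+\eps\mu j|\le\tfrac14\eps\mu+C\eps^2\quad\text{on }A_j .
\end{equation}

\emph{Step 3: conclusion.} On $A_1\cup A_2$ we can write $\Xi=\Xi_0-\beta W(z_\tau)+I$. Here $\Xi_0$ is $\mathcal F_\varsigma$-measurable, and
\[
I=\beta\int_\varsigma^{\varsigma'}\Big(r+\frac12|v|^2\Big)ds+\sqrt\beta\int_\varsigma^{\varsigma'}v\cdot dw,
\]
where $\varsigma'$ is the minimum of $\tau$, $\varsigma+3\eps^2$ and $\inf\{s\ge\varsigma:|y_s|\ge K+1\}$. On $[\varsigma,\varsigma')$ we have $|r|\le C\eps$ and $|v|\le\eta_\eps(K+1)+C\eps$. Hence $\bE I^2=o(\eps^2)$.

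The two numbers $\Xi_0+\beta\eps\mu j$, $j=1,2$, differ by $\beta\eps\mu$. We can therefore choose an $\mathcal F_\varsigma$-measurable index $j$ with $|\Xi_0+\beta\eps\mu j|\ge\frac12\beta\eps\mu$. The corresponding event $A_j$ has probability at least $\vartheta/2$. On this event, \eqref{two} gives $|\Xi|\ge\frac14\beta\eps\mu_0-|I|-C\eps^2$. Consequently
\[
\bP\big(|\Xi|\ge\beta\mu_0\eps/8\big)\ge\vartheta/2-o(1),
\]
and \eqref{xi} proves the lower bound with $\kappa=\beta\vartheta\mu_0^2/384$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AA} G.~Allaire and M.~Amar, \emph{Boundary layer tails in periodic homogenization}, ESAIM Control Optim. Calc. Var., 4 (1999), pp.~209--243.

\bibitem{AB} O.~Alvarez and M.~Bardi, \emph{Viscosity solutions methods for singular perturbations in deterministic and stochastic control}, SIAM J. Control Optim., 40 (2002), pp.~1159--1188.

\bibitem{AC} H.~Amann and M.~G. Crandall, \emph{On some existence theorems for semi-linear elliptic equations}, Indiana Univ. Math. J., 27 (1978), pp.~779--790.

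\bibitem{Ben} A.~Bensoussan, \emph{Perturbation Methods in Optimal Control}, Wiley, 1988.

\bibitem{BLP} A.~Bensoussan, J.-L. Lions, and G.~C. Papanicolaou, \emph{Boundary layers and homogenization of transport processes}, Publ. Res. Inst. Math. Sci., 15 (1979), pp.~53--157.

\bibitem{BKR} J.~Birrell, M.~A. Katsoulakis, and L.~Rey-Bellet, \emph{Quantification of model uncertainty on path-space via goal-oriented relative entropy}, arXiv:1906.09282.

\bibitem{BG} S.~G. Bobkov and F.~G\"otze, \emph{Exponential integrability and transportation cost related to logarithmic Sobolev inequalities}, J. Funct. Anal., 163 (1999), pp.~1--28.

\bibitem{BD} M.~Bou\'e and P.~Dupuis, \emph{A variational representation for certain functionals of Brownian motion}, Ann. Probab., 26 (1998), pp.~1641--1659.

\bibitem{DW} Y.~Duan and M.~J. Wainwright, \emph{Taming ``data-hungry'' reinforcement learning? Stability in continuous state-action spaces}, arXiv:2401.05233.

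\bibitem{DSW} P.~Dupuis, K.~Spiliopoulos, and H.~Wang, \emph{Importance sampling for multiscale diffusions}, Multiscale Model. Simul., 10 (2012), pp.~1--27.

\bibitem{Eva} L.~C. Evans, \emph{The perturbed test function method for viscosity solutions of nonlinear PDE}, Proc. Roy. Soc. Edinburgh Sect. A, 111 (1989), pp.~359--375.

\bibitem{Fri} E.~Fridman, \emph{Exact slow-fast decomposition of the nonlinear singularly perturbed optimal control problem}, Systems Control Lett., 40 (2000), pp.~121--131.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{GTYZ} B.~Goldys, G.~Tessitore, J.~Yang, and Z.~Zhou, \emph{Multiscale linear-quadratic stochastic optimal control with multiplicative noise}, arXiv:2011.09238.

\bibitem{HSWZ} C.~Hartmann, C.~Sch\"utte, M.~Weber, and W.~Zhang, \emph{Importance sampling in path space for diffusion processes with slow-fast variables}, Probab. Theory Related Fields, 170 (2018), pp.~177--228.

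\bibitem{KNH} O.~Kebiri, L.~Neureither, and C.~Hartmann, \emph{Singularly perturbed forward-backward stochastic differential equations: application to the optimal control of bilinear systems}, arXiv:1802.04978.

\bibitem{KLS} C.~E. Kenig, F.~Lin, and Z.~Shen, \emph{Convergence rates in $L^2$ for elliptic homogenization problems}, Arch. Ration. Mech. Anal., 203 (2012), pp.~1009--1036.

\bibitem{KC} P.~V. Kokotovi\'c and J.~B. Cruz, Jr., \emph{An approximation theorem for linear optimal regulators}, J. Math. Anal. Appl., 27 (1969), pp.~249--252.

\bibitem{Kus} H.~J. Kushner, \emph{Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems}, Birkh\"auser, 1990.

\bibitem{NR} N.~N\"usken and L.~Richter, \emph{Solving high-dimensional Hamilton--Jacobi--Bellman PDEs using neural networks: perspectives from the theory of controlled diffusions and measures on path space}, Partial Differ. Equ. Appl., 2 (2021), 48.

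\bibitem{ZLPH} W.~Zhang, J.~C. Latorre, G.~A. Pavliotis, and C.~Hartmann, \emph{Optimal control of multiscale systems using reduced-order models}, arXiv:1406.3458; J. Comput. Dyn., 1 (2014), pp.~279--306.

\end{thebibliography}

\end{document}
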